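\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\st}{\mathrm{stage}}
\newcommand{\arr}{\mathrm{arr}}

\title{\bf Push-1 is Fixed-Parameter Tractable in 2D\\ When the Blocks Start in Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find a tractable pushing-blocks puzzle.
A robot must reach a goal in a 2D maze of $n$ cells containing $k$ movable blocks, pushing one block one step at a time (Push-1).
The maze is arbitrary, but we assume that no block starts in a $2\times2$ square of floor, and that none starts on or next to the goal.
We prove that every solvable puzzle of this kind has a solution that never revisits a cell, and that solvability can be decided in time $k^{O(k)}n$, although it is NP-complete for unbounded $k$.
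Two small changes to the rules destroy this tractability, even with the same restriction on the blocks.
If pushed blocks slide as far as they can (PushPush), the problem is XNL-complete with parameter $k$.
For PushPush, and also when the aim is to store the blocks (Sokoban), no algorithm runs in time $f(k)n^{o(k)}$ unless the Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

When Demaine, Demaine and O'Rourke proved PushPush NP-hard in 2D~\cite{DDOa}, their declared aim was to find an interesting pushing-blocks puzzle that is tractable.
The only easy cases they knew were degenerate ones, such as that of a robot confined to monotone paths~\cite{DO}.
They closed by proposing Push-1, in which a pushed block moves a single step, as a candidate.
Their reason was that useful gadgets seemed hard to build without long slides.

Later work went the other way.
Push-1 was soon shown NP-hard~\cite{DDOb}, and so was Push-1X, where the robot may not revisit a cell~\cite{DH}.
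PushPush joined Sokoban~\cite{Cul} in being PSPACE-complete~\cite{DHH}.
Two decades later Push-1 followed, first with fixed walls~\cite{ACD} and then without~\cite{DL,MIT}.
The request for a tractable version was repeated along the way~\cite{Ritt}.

All of these reductions fill the maze with movable blocks, whereas a puzzle made for people usually has few.
With $k$ blocks and $n$ cells, exhaustive search takes time $n^{k+O(1)}$ in every version.
We ask whether $k$ can be taken out of the exponent.
We know of no earlier answer for Push-1, PushPush or Sokoban.
The nearest result is the parameterized hardness of Ricochet Robots~\cite{HK}, whose pieces are moved by an outside agent.

We settle the question for all three games when the blocks start in corridors of width one.
The rest of the maze is unrestricted, and blocks may be pushed into open rooms.
In this setting the intuition of~\cite{DDOa} is correct: Push-1 can be solved in linear time for each fixed $k$ (if no block starts on or next to the goal), while for PushPush and Sokoban the exponent must grow linearly with $k$ under the Exponential Time Hypothesis (ETH).

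The algorithm rests on a structure theorem.
In these Push-1 puzzles the robot never needs to revisit a cell, or to return to a block once it has pushed a different one.
This also helps explain why Push-1 resisted a PSPACE-hardness proof for so long.
Unless $\mathrm{NP}=\mathrm{PSPACE}$, no such proof can be built from width-one corridors leading to a clear goal, as the construction of~\cite{DDOa} is.
We do not settle the parameterized complexity of Push-1 when blocks may start anywhere.

\section{Problem Classification}

A {\em maze\/} is a rectangle of $n$ cells, each a fixed wall or {\em floor}.
Let $F$ be the floor.
Cells are {\em neighbors\/} if they share a side, and a {\em square\/} is a $2\times2$ set of floor cells.
The blocks start on a set $B_0\subseteq F$ of $k$ cells, and the robot on a cell $s\in F\setminus B_0$.
The robot may step to an empty floor neighbor.
It may also step from $p-d$ onto a block's cell $p$, for a unit vector $d$, if $p+d$ is empty floor.
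We call $p-d$ the {\em pusher cell\/} and $p+d$ the {\em target\/} of this push.
Together they are its {\em axis cells}.

We vary two of the characteristics listed in~\cite{DDOa}:
\begin{enumerate}
\item {\em Sliding.} A pushed block either stops on the target ({\em min\/}) or continues until it meets a wall or a block ({\em max\/}).
\item {\em Objective.} Either the robot must reach a goal cell $t$ ({\em path\/}), or the blocks must cover $k$ given cells ({\em storage\/}).
\end{enumerate}
Push-1 is min/path, PushPush is max/path, and Sokoban is min/storage.

A puzzle is a {\em corridor instance\/} if
\begin{enumerate}
\item[(C1)] no cell of $B_0$ lies in a square, and
\item[(C2)] for the path objective, no cell of $B_0$ is $t$ or a neighbor of $t$.
\end{enumerate}
Push-1 with fixed walls is often written Push-1F.
Our algorithm applies equally when the walls are made of $2\times2$ clusters of blocks, as in~\cite{DDOa}.
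Such blocks never move, so they can be treated as walls and left out of $k$.

A problem is {\em fixed-parameter tractable\/} (FPT) if it can be solved in time $f(k)n^{O(1)}$ for a computable $f$.
It is in XNL if it can be solved nondeterministically in space $f(k)\log n$.
All four versions are in XNL, because a position has $O(k\log n)$ bits.
Under ETH, neither $k$-Clique nor $k$-Dominating Set can be solved in time $f(k)n^{o(k)}$~\cite{CHKX}.

\section{Erasing Game}

We compare Push-1 with a more generous game, in which a block disappears when it is pushed into territory the robot can already reach.

\subsection{Runs}

A {\em state\/} is a set $B\subseteq F\setminus\{s\}$.
Its {\em region\/} $R(B)$ is the connected component of $s$ in $F\setminus B$.
A block $p\in B$ may be pushed if the pusher cell is in $R(B)$ and the target $b$ is in $F\setminus B$.
If $b\in R(B)$, the push is an {\em erasure\/} and the new state is $B-p$.
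Otherwise it is an {\em advance\/} and the new state is $B-p+b$.
In both cases the region grows and gains $p$.

A {\em run\/} is a sequence of states $B_0,\dots,B_m$ produced by pushes.
It {\em wins\/} if $t\in R(B_m)$.
Write $R_j=R(B_j)$ and $N_j=R_j\setminus R_{j-1}$, with $R_{-1}=\emptyset$.
Let $p_j$ be the cell vacated by push $j$, with $p_0=s$.
A cell of $N_j$ has {\em stage\/} $j$, and a cell outside $R_m$ has stage $\infty$.
We use three facts.
\begin{enumerate}
\item[(F1)] Every floor neighbor of a cell of $R_j$ is in $R_j\cup B_j$.
Hence, if push $i$ advances a block to $x$, no neighbor of $x$ is in $R_{i-1}$.
\item[(F2)] The sets $R_j\cup B_j$ grow with $j$.
A cell holds a block during at most one interval of the run, and the cell's stage is the number of the push that ends this interval.
\item[(F3)] $N_j$ is connected and contains $p_j$.
Indeed, by (F1) a path in $R_j$ can leave $R_{j-1}$ only through $p_j$.
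\end{enumerate}

\begin{lemma}\label{relax}
If a Push-1 puzzle is solvable, it has a winning run.
\end{lemma}
\begin{pf}
Follow a solution, keeping a state $B$ that is a subset of the real blocks and whose region contains the robot.
A step onto a cell outside $B$ needs no action.
A step onto a cell of $B$ is a real push, and the same push is legal from $B$.
\end{pf}

We will often copy a push from one run into another.
Suppose the push moves $p$ from pusher cell $a$ to target $b$.
Suppose the other run is at a state $B'$ with $a\in R(B')$ and $b\notin B'$, and with $b\in R(B')$ if the push was an erasure.
To {\em imitate\/} the push is to make it if $p\in B'$ and to skip it otherwise.
Either way $p$ joins the region, and a block can appear on $b$ only if the original was an advance.
In particular, from any $B'\subseteq B_j$ we can imitate all pushes after the $j$th and end at a subset of $B_m$.

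\subsection{Normal Runs}

For the rest of this section, consider a corridor instance that has a winning run.
Among the winning runs with the fewest pushes, fix one for which $(e_1,\dots,e_{m-1})$ is lexicographically largest.
Here $e_j=1$ if pushes $j$ and $j+1$ move the same block, and $e_j=0$ otherwise.
Call this run {\em normal}.
Note that $t\in N_m$.

A {\em stop\/} is a cell $x\notin B_0$ that receives a block and is later vacated.
The block arrives by push $\arr(x)$ and leaves by push $\st(x)$.
The axis cells of $x$ are those of the push by which it leaves.

\begin{lemma}\label{eager}
Let $x$ be a stop with $h=\arr(x)$ and $l=\st(x)>h+1$.
If an axis cell of $x$ is in $R_h$, then push $l$ is an erasure.
\end{lemma}
\begin{pf}
Suppose it is an advance to $w$.
Then $w\notin R_{l-1}\cup B_{l-1}$, so no earlier push involves $w$, and the axis cell in $R_h$ is the pusher cell.
Make push $l$ directly after push $h$, and then imitate pushes $h+1,\dots,l-1$.
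This is possible because, for $h\le g\le l-1$, the state corresponding to $B_g$ is contained in $B_g-x+w$, so its region contains $R_g$.
We arrive at a subset of $B_l$ and imitate the remaining pushes.
The new run wins with at most $m$ pushes.
It has the same $e_1,\dots,e_{h-1}$, and $e_h$ has risen from $0$ to $1$.
This contradicts normality.
\end{pf}

\begin{lemma}\label{corner}
Let a block arrive at a stop $x$ from $q$, and leave along a unit vector $e$ perpendicular to $x-q$.
Let $g$ be the smaller of the stages of $x+e$ and $x-e$.
Then $q+e$ or $q-e$ is a floor cell of stage at most $g$.
\end{lemma}
\begin{pf}
Let $d=x-q$, $i=\arr(x)$ and $j=\st(x)$.
Then $i\le g<j$.
Suppose the claim fails.
For $i\le l\le g$, the only neighbor of $q$ in $R_l$ is then $q-d$.
So $R_l-q$ is connected, and none of the pushes $i+1,\dots,g$ has $q$ as an axis cell.

Omit push $i$ and imitate pushes $i+1,\dots,g$.
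The state corresponding to $B_l$ is contained in $B_l-x+q$, and its region contains $R_l-q$.
At $l=g$ the region contains a neighbor of the empty cell $x$, and therefore $x$.
Now erase the block on $q$ by pushing it from $q-d$.
The state is contained in $B_g-x$.
Imitate the remaining pushes, of which push $j$ is skipped.
We have dropped two pushes and added one, a contradiction.
\end{pf}

\subsection{Waiting Blocks}

The main obstacle is that the robot may push several blocks into a room, where they get in each other's way.
We show that the cell of a waiting block can be reached by dealing with an older block before the others arrive.

Call a stop $x$ {\em ready\/} if one of its axis cells is in $R_{\arr(x)}$ and the other is not in $B_{\arr(x)}$.
Call it {\em blind\/} if its only floor neighbors are the cell its block came from and, opposite that, a cell of $B_0$ of smaller stage than $x$.

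Say that $x$ {\em leans on\/} another stop $x'$ if $x'\in B_{\arr(x)}$, $\st(x')<\st(x)$, and one of the following holds:
\begin{enumerate}
\item[(a)] $x'$ is a neighbor of $x$;
\item[(b)] $x'$ and $x$ are opposite corners of a square, with a third corner $y$ (the {\em link\/}) such that $\st(y)\ge\st(x')$ and $y\notin B_0\cup\dots\cup B_{\arr(x)}$.
\end{enumerate}

\begin{lemma}\label{lean}
Every stop is ready, is blind, or leans on another stop.
\end{lemma}
\begin{pf}
Let $x$ be a stop that is not ready.
Let $i=\arr(x)$, $j=\st(x)$, $q=p_i$ and $d=x-q$, and let $e$ be a unit vector perpendicular to $d$.
An axis cell of $x$ that lies in $B_i$ must be vacated before push $j$.
Since $x$ is occupied at that time, the push that vacates it is perpendicular to the axis of $x$.
There are three cases.

\begin{enumerate}
\item {\em The axis cells are $q$ and $f=x+d$.}
As $q\in R_i$ and $x$ is not ready, $f\in B_i$.
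If $f\notin B_0$, then $x$ leans on $f$.
Suppose $f\in B_0$.
The push that vacates $f$ shows that both cells $f\pm e$ are floor.
By (C1), both cells $x\pm e$ are then walls, so $x$ is blind.

\item {\em The axis cells are $x\pm e$, and one of them, $y$, is in $B_i$.}
The block on $y$ is pushed along $\pm d$, so $y-d$ is floor.
Thus $q,x,y,y-d$ form a square.
By (C1) $y\notin B_0$, and $x$ leans on $y$.

\item {\em The axis cells are $x\pm e$, and neither is in $B_i$.}
Take $r=q\pm e$ from Lemma~\ref{corner}, and put $y=r+d$.
Then $q,x,y,r$ form a square, $\st(r)\le\st(y)$, and $\st(r)<j$.
If $r\notin B_i$, then (F1) puts $r$ and then $y$ in $R_i$, and $x$ is ready.
So $r\in B_i$, and by (C1) $r$ is a stop.
Finally $y\notin R_{i-1}$ by (F1), $y\ne p_i$, and $y\notin B_i$.
By (F2), $y$ lies in none of $B_0,\dots,B_i$.
So $x$ leans on $r$ with link $y$.
\end{enumerate}
\end{pf}

\begin{lemma}\label{wait}
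Let $x$ be a stop that is not blind, with $j=\st(x)>\arr(x)+1$.
Then fewer than $j$ pushes lead from $B_0$ to a state $B'$ with $x\in R(B')$ and $B'\subseteq R_{j-1}\cup B_j$.
\end{lemma}
\begin{pf}
No stop leans on a blind stop.
For a blind stop lies in no square, one of its two neighbors is in $B_0$, and the other is in the region from the moment its block arrives.
Also, $\arr$ decreases strictly from a stop to one it leans on.
Lemma~\ref{lean} therefore gives a chain $x=x_0,x_1,\dots,x_c$, each leaning on the next, with $x_c$ ready.

Let $h=\arr(x_c)$.
Then $\st(x_c)>h+1$.
This is the hypothesis if $c=0$, and otherwise it holds because $x_c$ is still occupied after the later push $\arr(x_{c-1})$.
By Lemma~\ref{eager} the block on $x_c$ is erased, so both axis cells of $x_c$ have smaller stage than $x_c$.

Make the first $h$ pushes.
Since $x_c$ is ready, we can next push its block toward one of its axis cells, say $w$.
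This gives a state $B'\subseteq B_h-x_c+w$ with $x_c\in R(B')$.
The cells $x_0,\dots,x_{c-1}$ and the links of the chain are not in $B_h$.
They differ from $w$, because their stages are at least $\st(x_c)>\st(w)$.
So they form an empty path from $x_c$ to $x$, and $x\in R(B')$.
By (F2), $B'\subseteq (R_{j-1}\cup B_{j-1})-x\subseteq R_{j-1}\cup B_j$.
The number of pushes used is $h+1\le\arr(x)+1<j$.
\end{pf}

\subsection{Self-Avoiding Solutions}

Call push $j$ {\em tame\/} if its pusher cell is in $N_{j-1}$, its target is not in $R_{j-2}$, and it moves either a block not moved before or the block moved by push $j-1$.

\begin{lemma}\label{tame}
Every push of the normal run is tame.
\end{lemma}
\begin{pf}
Otherwise let push $j$ be the last that is not, and let $p=p_j$.
We make two observations.

(i) {\em No state $B'$ with $p\in R(B')$ and $B'\subseteq R_{j-1}\cup B_j$ can be reached in fewer than $j$ pushes.}
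To see this, let $l\ge j$, and suppose $p_l\in R(B')$ and $B'\subseteq R_{l-1}\cup B_l$.
Then $B'$ misses $N_l$, so $N_l\subseteq R(B')$ by (F3).
If $l<m$, push $l+1$ is tame.
Its pusher cell is in $N_l$, and its target is either in $N_l$ or outside $R_l\cup B_l$.
So it can be imitated, and the same conditions then hold for $l+1$.
We end with $t\in N_m\subseteq R(B')$ after at most $m-j$ further pushes.
Minimality of $m$ gives (i).

(ii) {\em If all floor neighbors of $p$ are in $R_{j-1}$, then $p=t$.}
In this case $N_j=\{p\}$ and no block is next to $p$, so no tame push can follow.
Hence $j=m$.

Suppose first that $p$ is a stop.
If $\arr(p)=j-1$, then by (F1) no neighbor of $p$ is in $R_{j-2}$, and push $j$ is tame.
So $\arr(p)<j-1$.
By Lemma~\ref{wait} and (i), $p$ is blind.
By (ii) $p=t$, so $t$ has a neighbor in $B_0$, contrary to (C2).

Suppose instead that $p\in B_0$.
Name its axis cells $a$ and $b$ so that $g=\st(a)\le\st(b)$.
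As push $j$ is not tame, $g\le j-2$.
If $b\notin B_g$, we can push $p$ from $a$ directly after push $g$.
Since $b\in R_{j-1}\cup B_j$, this contradicts (i).
So $b\in B_g$, and $b$ is vacated before $p$, by a push perpendicular to $b-p$.
The two cells beside $b$ are therefore floor, and by (C1) the two cells beside $p$ are walls.
By (ii) $p=t$, again contrary to (C2).
\end{pf}

Call a run or a solution {\em serial\/} if the pushes of each block are consecutive among all its pushes.

\begin{theorem}\label{structure}
For a corridor instance of Push-1, the following are equivalent.
\begin{enumerate}
\item The puzzle is solvable.
\item The erasing game has a winning run.
\item The erasing game has a winning serial run.
\item The puzzle has a serial solution in which the robot visits no cell twice.
\end{enumerate}
\end{theorem}
\begin{pf}
Lemma~\ref{relax} gives $1\Rightarrow2$, and Lemma~\ref{tame} gives $2\Rightarrow3$.
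Both $3\Rightarrow2$ and $4\Rightarrow1$ are trivial.

For $2\Rightarrow4$, play the normal run with real blocks.
We maintain that after push $j$ the robot is on $p_j$, its earlier cells are in $R_{j-1}$, and the real blocks outside $R_{j-1}$ are exactly $B_j$.
Then $N_j$ is empty of blocks.
The robot follows a simple path in $N_j$ to the next pusher cell, or to $t$ if $j=m$.
By tameness the next target is outside $R_{j-1}\cup B_j$, so the push is legal.
If it is an erasure, the real block lands in $N_j$ and is never touched again.
\end{pf}

\section{Complexity of Push-1}

\subsection{Algorithm}

We search for a winning serial run.
Suppose the current state is $B$, and $p\in B$ is the block to be pushed first.
Put $B'=B-p$.
Let $X$ consist of $p$ and the cells to which this block can be advanced while the others stay put.
When its pushes are over, the block has either been erased or rests forever on some $x\in X$.
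What remains is the erasing game $(F,B')$ or $(F-x,B')$, with one block fewer.
The set $X$ may be large, but few of its cells need to be tried.

Let $C=R(B')$, which contains $X$.
The {\em shadow\/} of $x\in X$ is $S(x)=C\setminus R(B'+x)$.
It consists of $x$ and the cells that $x$ separates from $s$ within $C$.
Any two shadows are nested or disjoint, since they are subtrees of the dominator tree of $C$ rooted at $s$.
The {\em ports\/} are $t$ and the floor neighbors of cells of $B'$.
The {\em label\/} of $x$ is the set of ports in $S(x)$.

\begin{lemma}\label{label}
Let $x,x'\in X$ be distinct cells with the same label.
Suppose that this label is empty, or that $S(x)\subseteq S(x')$.
If $(F-x,B')$ has a winning serial run, then so does $(F-x',B')$.
\end{lemma}
\begin{pf}
The initial regions of the two games are $Q=C\setminus S(x)$ and $Q'=C\setminus S(x')$.
They contain the same ports.
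Let $U=F\setminus C$ if the label is empty, and $U=(F\setminus C)\cup(S(x)-x)$ otherwise.
In both cases $x'\notin U$.
If the label is empty, no cell of $S(x)-x$ has a neighbor in $Q\cup U$.
So in both cases the given run takes place within $Q\cup U$, with its blocks in $U$.

A cell of $U$ next to $Q$ belongs to $B'$.
Hence a cell of $Q$ next to $U$ is a port, and lies in $Q'$.
In particular, every axis cell of the run is in $U$ or is a port of $Q$, and the same holds for $t$.
When such a cell is in the current region, it is a port of $Q$ or is joined to one by an empty path in $U$.
It is then also in the region of any smaller state of the second game.
So the whole run can be imitated there.
\end{pf}

\begin{theorem}\label{fpt}
Corridor instances of Push-1 can be decided in time $k^{O(k)}n$.
\end{theorem}
\begin{pf}
On input $(F,B)$, accept if $t\in R(B)$.
Otherwise do the following for each $p\in B$ next to $R(B)$.
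Compute $X$.
If the block can be erased, recur on $(F,B')$.
For each label that occurs, choose a cell $x$ with that label and with a largest shadow, and recur on $(F-x,B')$.

Acceptance yields a winning run.
Conversely, cells with the same nonempty label have nested shadows, so by Lemma~\ref{label} and induction the search accepts whenever a winning serial run exists.
By Theorem~\ref{structure} the answer is correct for Push-1.

One depth-first search of $C$, with low points, lets us test membership in any shadow in constant time and gives the sizes of the shadows.
So $X$ and the labels can be found in time $O(kn)$ for each $p$.
The nonempty labels form a laminar family on at most $4k-3$ ports, so there are at most $8k-7$ of them.
Each call therefore makes at most $8k^2$ recursive calls, and the depth is at most $k$.
\end{pf}

\subsection{XOR Crossover}

Unless $\mathrm{P}=\mathrm{NP}$, the dependence on $k$ cannot be polynomial.
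To show this we use Push-1 forms of two gadgets from~\cite{DDOa}, shown in Fig.~\ref{xor}.
In all figures {\tt\#} is a wall, capital letters are blocks, and everything else is empty floor.

\begin{figure}[htbp]
\begin{verbatim}
            ######            #########
            i..B.#            a..###..b
            ###.##            ##B###B##
            ###o##            ##.....##
                              c..###..d
                              #########
             (a)                 (b)
\end{verbatim}
\caption{(a) One-Way gadget. (b) XOR Crossover.}\label{xor}
\end{figure}

The One-Way gadget can be passed from $i$ to $o$, and cannot be opened from $o$.
Attach one to each of the exits $c$ and $d$ of the crossover.
A robot entering at $a$ must push the left block into the corner leading to $c$.
It cannot get past the right block to $b$.
So it can cross only to $d$.
Symmetrically, from $b$ it can cross only to $c$.
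The two passages share cells.

\begin{theorem}\label{np}
Push-1 is NP-complete on corridor instances.
\end{theorem}
\begin{pf}
Membership follows from Theorem~\ref{structure}.
Kratochv\'{\i}l, Lubiw and Ne\v{s}et\v{r}il~\cite{KLN} proved it NP-complete to decide whether two given vertices of a graph drawn in the plane are joined by a path no two of whose edges cross.
Replace each edge by two parallel edges with opposite directions.
Lay the drawing out in width-one corridors, with an XOR Crossover at each crossing, and with $s$ and $t$ at the given vertices, away from all blocks.
A noncrossing path gives a solution.
Conversely, a solvable puzzle has a self-avoiding solution by Theorem~\ref{structure}.
This uses each crossover at most once, and so traces a noncrossing path.
\end{pf}

\section{PushPush Reduction}

With maximal sliding, one block can help another by stopping it.
We use this to let blocks observe one another.
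Holzer and Schwoon~\cite{HS} used mutual stopping in a similar way to synchronize automata in Atomix.

\subsection{Observation Systems}

An {\em observation system\/} consists of agents, each with its own finite set of states and a start state.
Each transition of an agent is either {\em free\/} or {\em guarded\/} by one state of another agent.
A guarded transition may be taken only while the other agent is in that state.
Agents move one at a time, and we ask whether a state {\em accept\/} can be reached.
This is a form of the immediate observation model of~\cite{AAER}.

\begin{lemma}\label{obs}
From $k$ nondeterministic finite automata one can build, in logarithmic space, a system of $k+1$ agents that can reach {\em accept\/} if and only if the automata accept a common word.
Moreover, each state guards at most one transition.
\end{lemma}
\begin{pf}
Agent $i$ has states $(q,\mathit{ready})$ and $(q,\mathit{done})$ for each state $q$ of automaton $i$.
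It starts ready, in the initial state of the automaton.
A controller starts in the state {\em idle}.
Its other states are $(a,0),\dots,(a,k)$, where $a$ is a letter, {\em reset\/} or {\em check}.

Agent $i$ may go from $(q,\mathit{ready})$ to $(q',\mathit{done})$, guarded by $(a,0)$, if its automaton can go from $q$ to $q'$ on the letter $a$.
It may go from $(q,\mathit{done})$ to $(q,\mathit{ready})$, guarded by $(\mathit{reset},0)$.

The controller moves freely from {\em idle\/} to $(\mathit{check},0)$, and from $(\mathit{reset},k)$ to {\em idle}.
For each letter $a$ it moves freely from {\em idle\/} to $(a,0)$, and from $(a,k)$ to $(\mathit{reset},0)$.
To move from $(a,i-1)$ to $(a,i)$ it must observe agent $i$: in a done state if $a$ is a letter, in a ready state if $a=\mathit{reset}$, and in an accepting ready state if $a=\mathit{check}$.
Let $\mathit{accept}=(\mathit{check},k)$.

Between consecutive visits to {\em idle}, every automaton takes exactly one step, all on the same letter.
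This proves the equivalence.
Finally, replace any state that guards several transitions by a cycle of copies joined by free transitions, with one copy for each.
\end{pf}

We add one more agent, the {\em messenger}, whose only transition is guarded by {\em accept}.
Each agent will be represented by two blocks, and a lock will use five more.
The total is $K=2k+9$.
Put $L=K+2$.

\subsection{Wires and Stations}

A {\em line\/} is a maximal straight run of at least three floor cells.
Blocks move only along lines.
At a {\em corner}, one line ends against a wall, on an interior cell of a perpendicular line.
A block that stops on a corner can be pushed only along the second line.
So a chain of corners is a one-way {\em wire\/} for blocks.
Wires merge where several lines end on the same line, and fork where a line has corners at both ends.
A line end that is not a corner is a {\em dead end}.

Each state $\sigma$ gets a {\em station}, whose center is shown in Fig.~\ref{station}.
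In local coordinates, with $y$ increasing northward, its lines are as follows.
\begin{itemize}
\item The {\em in-line\/} comes from the west along row $0$ and ends at the {\em front cell\/} $f=(0,0)$. The {\em rear cell\/} is $r=(-1,0)$.
\item The {\em out-line\/} runs south along column $0$ from a dead end at $(0,2L)$.
\item The {\em probe line\/} is column $-1$, between dead ends at heights $6L$ and $-2L$. It is fed from the west, at a corner at height $4L$.
\item The {\em exit line\/} runs west along row $1$ from a dead end at $(2L,1)$, through $z=(-1,1)$, to a corner at $(-2L,1)$. It feeds a line running north from a dead end at $(-2L,-2L)$.
\end{itemize}

\begin{figure}[htbp]
\begin{verbatim}
                      ###..###
                      ###..###
       exit line  <-  ...z....
         in-line  ->  ...rf###
                      ###..###
                      ###..###
\end{verbatim}
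\caption{Center of a station. The left column is the probe line and the right column is the out-line.}\label{station}
\end{figure}

For a free transition $\sigma\to\tau$, wire the out-line of $\sigma$ to the in-line of $\tau$.
For a transition $\sigma\to\tau$ guarded by $\gamma$, wire the out-line of $\sigma$ to the probe line of $\gamma$, and the exit line of $\gamma$ to the in-line of $\tau$.
The two blocks of each agent start on separate wires leading to the in-line of its start state.

The {\em joints\/} are the corners, the cells $f$, $r$ and $z$, and the starting cells.
Any other cell on two lines is a {\em crossing}.
Wires may cross freely.
Place the stations far apart along a diagonal, with front cells at multiples of $2L$.
Route each wire on rows and columns of its own, also at multiples of $2L$, away from the stations it does not serve.
Then every joint and every line end is within one cell of a point of the lattice $2L\mathbb{Z}^2$.

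Finally, within a bounding rectangle, turn all rows and columns at odd multiples of $L$ into floor.
The robot starts on these {\em service corridors}, which give it access to every line.

A {\em tail\/} is the part of a line between a dead end and the nearest joint.

\begin{lemma}\label{nostop}
No block ever rests on a crossing.
A block can come to rest on a rear cell $r$ only by sliding along the in-line against a block on $f$.
A block can come to rest on $z$ only by sliding south against a block on $r$, or by being pushed north from $r$ against a block on $(-1,2)$.
\end{lemma}
\begin{pf}
We use induction on time.
While the first claim holds, a block that is not on a joint can move only along its own line.
Two such blocks that are consecutive on a line can never move again.
So a block that stops off the joints belongs to a row of consecutive blocks that reaches a line end or a neighbor of a joint.
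It is therefore within distance $K$ of an end or a joint of its line.
Also, a block that enters a tail joins the immovable stack at the dead end.

The only crossings within distance $K$ of an end or a joint of their line are two in each station.
One is $(0,1)$, on the out-line and the exit line.
The other is $(-2L,0)$, on its column.
In each case the crossing is the first cell of a tail longer than $K$, so no block stops there.
The same is true of $(-1,-1)$.
Thus $(0,1)$ and $(-1,-1)$ never hold a block, and no block comes out of a tail.
No block can be pushed west from $f$, since $(1,0)$ is a wall.
This leaves only the stated ways to stop on $r$ or $z$.
\end{pf}

\begin{lemma}\label{sim}
A block can be brought to rest on the rear cell of {\em accept\/} if and only if the system can reach {\em accept}.
The same holds for bringing a block onto the exit line of {\em accept}.
\end{lemma}
\begin{pf}
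For the ``if'' direction, represent an agent in state $\sigma$ by blocks on the front and rear cells of $\sigma$.
To take a transition, send the front block along its wire.
Then push the rear block onto $f$ and send it the same way.
If the transition is guarded, each block stops on $z$ in the guard's station and is pushed west from $(0,1)$.
The blocks arrive on the front and rear cells of the new state.
Every pusher cell needed is joined to a service corridor by an empty stretch of line.
Once {\em accept\/} is reached, the messenger can use its exit line.

For the converse, tag each block with a state of its agent, initially the start state.
The tag changes from $\sigma$ to $\tau$ when the block passes a fixed corner private to the wire of a free transition $\sigma\to\tau$.
For a guarded transition, it changes when the block stops on $z$.

By Lemma~\ref{nostop}, a block can leave its own agent's wires in only one way, by being pushed from a rear cell along the probe line.
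Call such a block {\em lost}.
It might stop on $z$, against an observer's block on $(-1,2)$.
In that case exchange the names of the two blocks.
The observer's block has then taken its transition, at a moment when $r$ was occupied, and the lost block is on $(-1,2)$.

When a block stops on a rear cell, its partner is on the front cell of the same station.
So at most one rear cell of each agent is occupied at any time.
Once an agent has lost a block, none of its rear cells is occupied again.
The lost block can then never stop on $z$, so it stays on its probe line.
By induction, every other block remains on its own agent's wires, and the blocks on the in-line of $\sigma$ have tag $\sigma$.

For each agent, {\em mark\/} the block that most recently stopped on a rear cell, or either block at the start.
Define the agent's state to be the last tag of its marked block.
The mark changes hands only when both blocks have the same tag.
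An occupied rear cell always holds the marked block.
So whenever a tag follows a guarded transition, the guarding agent is in the required state.
The states therefore evolve by legal moves of the system.
In particular, the rear cell of {\em accept\/} is occupied only if the system can reach {\em accept}, and by Lemma~\ref{nostop} no block enters its exit line before that.
\end{pf}

\subsection{Lock Unit}

It remains to turn the arrival of a block into a passage for the robot.
Each of the pairs $B,C$ and $D,E$ in Fig.~\ref{lock} is a lock and key, as in the clause component of~\cite{DDOa}.
Two are used because the robot can walk in along the empty key wire.

\begin{figure}[htbp]
\begin{verbatim}
                 ###x##w#####y########
                 #p....v..A.......q###
                 #.#######.#######.###
                 #.#######C#######D###
                 #.#######.#######.###
                 #..B.........g###...#
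                 #######.###.#.###.#.#
                 #######.....#..E..#.#
                 #################.#.#
                 #################...#
                 #################.###
                 ###############t.h###
                 #####################
\end{verbatim}
\caption{Lock unit. The openings $x$ and $y$ join the service corridors, and a wire comes down through $w$.}\label{lock}
\end{figure}

\begin{lemma}\label{locklem}
The robot can reach $t$ if a block is first delivered to $v$.
It cannot reach $t$ before some block has entered through $w$.
No block of the unit can leave it.
\end{lemma}
\begin{pf}
With a block on $v$, enter at $y$ and push $A$ west, so that it stops beside $v$.
Push $C$ south.
Go around to $x$, pass $p$, and push $B$ east against $C$.
Take the bypass, pass $g$, and push $E$ east.
Go around to $y$, pass $q$, and push $D$ south against $E$.
The second bypass now leads to $t$.

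Suppose no block enters.
Once pushed, $C$ and $E$ each plug the junction at the end of their own corridor, so the robot cannot follow them through.
To reach $t$ it must therefore push $D$ from above.
Then $D$ clogs $h$ forever, unless $E$ was pushed first.
To push $E$ the robot must push $B$ from the west.
Then $B$ clogs $g$ forever, unless $C$ was pushed first.
To reach $C$ it must push $A$, which clogs $p$ or $q$ forever.
But afterwards it has to pass $p$ to reach $B$, and $q$ to reach $D$.

Only $A$ could reach an opening, and the wall beneath each opening prevents it from being pushed north.
\end{pf}

\subsection{Complete Construction}

\begin{theorem}\label{pp}
PushPush is XNL-complete when parameterized by the number $k$ of movable blocks, even on corridor instances.
Under ETH it cannot be solved on these instances in time $f(k)n^{o(k)}$.
Both statements also hold with the storage objective.
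\end{theorem}
\begin{pf}
Place the lock below the service corridors, and wire the exit line of {\em accept\/} to $w$ in place of the messenger's second station.
By Lemmas~\ref{obs}, \ref{sim} and~\ref{locklem}, the puzzle is solvable if and only if the automata accept a common word.
It is a corridor instance with $2k+9$ blocks, and its regular layout can be computed in logarithmic space.
Deciding whether $k$ automata accept a common word is XNL-complete with parameter $k$, even for deterministic automata~\cite{Weh}.

For the lower bound, take the vertices of a graph as the alphabet.
Let automaton $i$ accept the words of length $k$ whose $i$th letter is adjacent to all the others.
It guesses that letter at the start, so it has polynomial size.
A common word is exactly a $k$-clique.

For the storage objective, omit the lock and the messenger.
Before making the copies in Lemma~\ref{obs}, give each automaton's agent a new final state, entered from any of its states under the guard {\em accept}.
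The storage cells are the front and rear cells of these final states and of one copy of {\em accept}.
The proof of Lemma~\ref{sim} applies unchanged.
\end{pf}

\section{Sokoban Reduction}

In Sokoban, as in Push-1, a block moves one step at a time.
The difference is that no block may be abandoned.
Call a push {\em fatal\/} if it makes storage impossible.
We describe each gadget by what the robot can do without fatal pushes.

\subsection{Door Unit}

An {\em open--close door\/} is an abstract gadget with a {\em button\/} and two directed tunnels.
A visit to the button lets the robot open the door.
The {\em closing tunnel\/} can always be passed, and closes it.
The {\em traverse tunnel\/} can be passed exactly when the door is open.
We use the universality theorem of Ani et al.~\cite{ABD}: for any cyclic order of its entrances, copies of such a door can be connected without crossings so as to simulate any finite-state gadget.
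We need only fixed gadgets, each of which therefore costs $O(1)$ doors.

Our door is built from the parts in Fig.~\ref{parts}.
They rely on unrecoverable positions in the manner of Culberson~\cite{Cul}, whose one-way device works on the same principle as our valve.

\begin{figure}[htbp]
\begin{verbatim}
     ######
     #i.###                  #a#m##b#     ####m#b#
     ##X..#     #u###v#      #.#..#.#     ####.#.#
     o..#.#     #..X..#      #.X..Y.#     ##.X.Y.#
     ##...#     ###m###      ##c##d##     #####d##
     ######
    (a) valve  (b) switch    (c) core     (d) latch
\end{verbatim}
\caption{Parts of the door unit.}\label{parts}
\end{figure}

Each part has at most three {\em legal\/} positions.
In the valve, $X$ is as drawn or one cell lower.
In the switch, $X$ is on one of the three middle cells.
In the core and the latch, number the cells of the blocks' row so that $Y$ is drawn on cell $4$.
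The legal positions of $(X,Y)$ are then $(1,4)$, $(2,4)$ and $(1,3)$.

The storage cells of a part will always form a legal position.
A push out of the legal positions either puts a block in a corner that is not a storage cell, or freezes two blocks side by side.
It is therefore fatal.
This leaves the following behavior.
\begin{itemize}
\item The valve can be passed from $i$ to $o$ any number of times: push $X$ down if necessary, go around the loop, and push it up. It cannot be passed from $o$ to $i$.
\item The switch lets the robot reach $m$ from $u$ or from $v$, by pushing $X$ to the far side. The robot must leave by the side on which it came.
\item In the core, $a$ leads only to $c$, with $X$ on cell $2$. Likewise $b$ leads only to $d$, with $Y$ on cell $3$, which requires $X$ on cell $1$. From $m$ the robot can restore $(1,4)$, but can reach no other opening. Only from $m$ can $X$ be moved back.
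\item In the latch, $b$ leads to $d$ only after a visit to $m$, and $m$ leads nowhere.
\end{itemize}

\begin{lemma}\label{door}
An open--close door, initially open or initially closed, can be realized in Sokoban by $O(1)$ parts, none of whose blocks starts in a square.
\end{lemma}
\begin{pf}
Put a switch above a core and join their openings $m$.
The closing tunnel leads through a valve to both $u$ and $a$, and from $c$ through another valve.
The traverse tunnel leads through a valve to $b$, and from $d$ through another valve.
The button is $v$.
If the door is to start closed, insert a latch in the traverse tunnel before the core, and join its opening $m$ to the button.
No crossings are needed.

A robot in the closing tunnel can use the switch to restore $(1,4)$, and can then pass from $a$ to $c$.
It has no other way out, and it leaves $X$ on cell $2$.
This shuts the traverse tunnel until the button is visited.
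A robot at the button can restore $(1,4)$ and release the latch, and must leave by the button.
Passing the traverse tunnel leaves $X$ on cell $1$.
\end{pf}

\subsection{Tape Unit}

A {\em tape\/} is a long corridor, the {\em track}, that runs from a back terminal $S$ to a front terminal $E$ and holds a single block.
The track turns left and right alternately, with long straight legs between the turns.
Each turn is one of the three in Fig.~\ref{turns}, or a mirror image.
Plain bends at both ends keep the block inside.

\begin{figure}[htbp]
\begin{verbatim}
          ##.###        ##.###         ##.###
          ##...#        ##.###         ##.###
          ..c#.#        ..c###         ..c.##
          ##...#        #..###         #...##
          ######        ######         ######
         (a) gate    (b) ratchet   (c) switchback
\end{verbatim}
\caption{Turns. The track enters from the west and leaves $c$ to the north.}\label{turns}
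\end{figure}

The block can leave the track only by being pushed south or east from a cell $c$.
It cannot return from there, so these pushes are fatal.
Every track cell separates $S$ from $E$.
Thus the robot is always either {\em behind\/} the block or {\em ahead\/} of it.
From the figure, exactly two non-fatal pushes change its side:
\begin{itemize}
\item a {\em gate push}, north from $c$ in a gate, takes it from ahead to behind;
\item a {\em switchback push}, west from $c$ in a switchback, takes it from behind to ahead.
\end{itemize}
All other forward pushes are made from behind, and all other backward pushes from ahead.
The block cannot be pushed back west from $c$ in a gate or a ratchet.

A {\em section of weight\/} $w\in\{2,3\}$ consists of $w$ gates, then a ratchet, then a switchback.
A tape is a sequence of sections.
The block starts before the first gate.
Its storage cell is the track cell just before $c$ in the last switchback.

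A {\em tick with budget\/} $b\in\{2,3\}$ is the following sequence of visits to the tape: one that enters and leaves at $S$, then $b$ that enter at $E$ and leave at $S$, then one that enters at $S$ and leaves at $E$.

\begin{lemma}\label{tape}
Suppose a tape is visited only in ticks.
If the $j$th tick is completed without a fatal push, then the tape has a $j$th section, and its weight is at most the budget.
Conversely, ticks whose budgets equal the successive weights can be completed, and they leave the block stored.
\end{lemma}
\begin{pf}
After a switchback push the robot is ahead.
It can then push the block only backward, and not past the ratchet.
So it cannot change sides again during that visit.
It follows that the first visit of a tick has no change of side, each of the next $b$ has exactly one gate push, and the last has exactly one switchback push.

Suppose the previous tick ended with the switchback push of section $u$, where $u=0$ at the start.
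The ratchet of that section forces the next gate push into a later section.
The block cannot retreat from a gate, so the next switchback push is in a section $u'>u$.
On the way, each gate of sections $u+1,\dots,u'$ needs a gate push.
Their total weight is therefore at most $b\le3$.
Two sections weigh at least $4$, so $u'=u+1$.

Conversely, on the first visit push the block to the next gate.
On each of the following $b$ visits, make the gate push and bring the block to the next gate, or through the ratchet to the switchback.
On the last visit, make the switchback push and walk out at $E$.
\end{pf}

Encode the symbols $0$, $1$ and $\$$ by the weight triples $(2,3,3)$, $(3,2,3)$ and $(3,3,2)$.
To {\em read\/} a symbol is to make three ticks with its triple as the budgets.
By Lemma~\ref{tape}, this is possible exactly when it is the next symbol on the tape.
So one block serves as a read head on a word of any length.

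\subsection{Complete Construction}

\begin{theorem}\label{sok}
Sokoban with $k$ blocks is not fixed-parameter tractable unless $\mathrm{FPT}=\mathrm{W}[2]$, and under ETH it cannot be solved in time $f(k)n^{o(k)}$.
Both statements hold even on corridor instances.
\end{theorem}
\begin{pf}
We reduce from $k$-Dominating Set, which is $\mathrm{W}[2]$-complete.
Given a graph on vertices $1,\dots,N$, let $w_v\in\{0,1\}^N$ be the characteristic vector of the closed neighborhood of $v$.
Take $k$ tapes, each holding the word $\$w_1\$w_2\$\cdots\$w_N\$$.
A nondeterministic controller proceeds as follows.
\begin{enumerate}
\item From each tape in turn, read any string that ends in $\$$.
\item Any number of times, read one bit from every tape, at least one of them a~$1$.
\item From each tape in turn, read $\$$ followed by any string. Then accept.
\end{enumerate}
Step~1 selects a vertex on each tape, and step~3 forces exactly $N$ rounds of step~2.
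So the controller can accept if and only if at most $k$ vertices dominate the graph.
In that case it can also read every tape to its end.

The controller is a directed graph with $O(1)$ nodes and arcs per tape.
Each arc is either blank or calls for one visit, with a prescribed entrance terminal and exit terminal.
We let the robot walk this graph.
A blank arc is a one-way passage.
Every other arc gets a {\em self-closing door}, which is opened by a button and can then be passed once, in one direction.
From the start of the arc, a one-way passage leads to the button, and another leads on to the entrance terminal.
The door leads from the exit terminal to the end of the arc.
All these doors start closed.
During a visit only the calling arc's door is open, so the robot can continue only by completing the prescribed visit.
At the accepting node, put one more block in a dead-end corridor, one push from its storage cell.

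Arrange the construction as a row of $k$ modules, one for each tape.
Only $O(1)$ passages run between consecutive modules, including those that return from the last to the first.
So there are $O(k)$ crossings.
Replace the crossings, one-way passages and self-closing doors by their planar simulations from~\cite{ABD}, and realize the resulting doors by Lemma~\ref{door}.
The maze has polynomial size and $O(k)$ blocks, none of which starts in a square.

We have not yet chosen the storage cells within the doors.
Make one puzzle for each choice of a legal position in every part.
There are $2^{O(k)}$ of these.
A solution to any of them reaches the accepting node without a fatal push, so a dominating set exists.
Conversely, given a dominating set, the robot can follow an accepting computation that stores every tape block and the final block.
It leaves each part in a legal position, and so solves one of the puzzles.
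An algorithm of either excluded kind for Sokoban would therefore give one for $k$-Dominating Set.
\end{pf}

\section{Summary}

Table~\ref{results} compares earlier work with the results of this paper, which appear in boldface.
Under ETH, exactly one of the four versions is fixed-parameter tractable on corridor instances.
It is the one that Demaine, Demaine and O'Rourke singled out.
For the other three, the exponent of exhaustive search is optimal up to a constant factor.

\begin{table}[htbp]
\begin{center}\small
\begin{tabular}{|c|c|c|l|}
\hline
{\em Sliding} & {\em Objective} & {\em Instances} & {\em Complexity}\\ \hline\hline
min & storage & all & PSPACE-complete \cite{Cul}\\ \hline
max & path & all & PSPACE-complete \cite{DHH}\\ \hline
min & path & all & PSPACE-complete \cite{ACD,DL,MIT}\\ \hline\hline
min & path & corridor & {\bf NP-complete; time $k^{O(k)}n$}\\ \hline
max & path & corridor & {\bf XNL-complete; no $f(k)n^{o(k)}$}\\ \hline
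max & storage & corridor & {\bf XNL-complete; no $f(k)n^{o(k)}$}\\ \hline
min & storage & corridor & {\bf no $f(k)n^{o(k)}$}\\ \hline\hline
min & path & all & FPT in $k$? open\\ \hline
\end{tabular}
\end{center}
\caption{Pushing one block at a time in a 2D maze with $k$ movable blocks. The time lower bounds assume ETH.}\label{results}
\end{table}

The last line is the main question left open.
Theorem~\ref{structure} cannot extend to all instances unless $\mathrm{NP}=\mathrm{PSPACE}$, so a positive answer would need a further idea.
We also leave open whether Sokoban is XNL-complete.
Our reduction for it makes $2^{O(k)}$ queries, and its tapes cannot be rewound.

\end{document}
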